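# Existence of max-product fixed points by monotone iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wainwright, Jaakkola and Willsky showed that the max-product algorithm has a fixed point for every positive pairwise distribution, whatever the cycles of its graph. Their proof rests on Brouwer's theorem. We give a short proof from first principles. The distribution is first factorized into functions bounded by one, with as large a product as possible. For a suitable factorization of this kind and a suitable initialization, the unnormalized messages increase and remain bounded, so they converge. The same argument computes an exact fixed point in polynomial time. We also derive the companion theorem, on optimality over subgraphs with at most one cycle per component, from a single count of nodes and edges.

**Keywords:** MAP estimation; max-product; min-sum; fixed points; reparameterization; arc consistency; graphical models

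## 1 Introduction

Many problems in decoding, image analysis and statistical physics ask for the most probable, or *maximum a posteriori* (MAP), configuration of a graphical model. On a tree, the max-product algorithm solves this problem exactly (Pearl, 1988). On a graph with cycles its messages may oscillate forever, and one must ask whether there is any fixed point for them to reach.

Wainwright, Jaakkola and Willsky (2002, Theorem 2) answered this question, extending work on single cycles (e.g., Weiss, 2000). They proved that every positive pairwise distribution has a max-product fixed point, and hence a reparameterization that is consistent on all trees of the graph at once. We take this to be their main theorem. Its proof checks that the normalized update of the log messages is continuous and bounded, and leaves existence itself to Brouwer's theorem. Sanghavi et al. (2009) argue in the same way for independent set problems.

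Topology can be avoided by going through the sum-product algorithm. One minimizes the Bethe free energy, excludes minima on the boundary, and reads messages off the Lagrange multipliers (Yedidia et al., 2005). One must then pass to a zero-temperature limit. The work closest to ours is that of Werner (2011), who took this limit in a double-loop algorithm whose inner loop is max-sum diffusion. He observed that, from a uniform start, it reaches a max-product fixed point with the same maximal entries as those found by diffusion alone. Convergence was left as a conjecture. Voráček and Werner (2024) have since proved that diffusion itself converges, but its fixed point equations differ from those of max-product.

Our starting point is that the max-product update preserves order as long as it is *not* normalized. The obstacle is that unnormalized messages usually drift to zero or to infinity. We remove the drift by choosing the factorization before passing any messages. The proof then needs two facts from analysis: a continuous function on a compact set attains its maximum, and a bounded increasing sequence converges. It uses no fixed point theorem, duality theorem, free energy or temperature limit. This is the sense in which it is simpler: Brouwer's theorem, together with its proof and the verification of its hypotheses, is replaced by the two short lemmas of Section 3.1.

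The factorization that we choose is not new. It is the arc-consistent form known from Schlesinger's upper bound on the MAP value (Schlesinger, 1976; Werner, 2007; Cooper et al., 2010), and we include a full proof that it exists. Monotone iteration is also a standard device. The step that we have not found in earlier work is that this factorization makes ordinary max-product converge monotonically.

Section 2 fixes notation. Section 3 proves the existence theorem and notes its algorithmic content. Section 4 treats the other principal result of Wainwright et al. (2002), the optimality of the max-product assignment.

## 2 Background

### 2.1 Pairwise Markov random fields

Let $G=(V,E)$ be a finite simple graph, and let $\Gamma(s)$ be the set of neighbors of node $s$. Each node carries a variable $x_s\in\mathcal X=\{0,\dots,m-1\}$. We consider distributions

$$
p(\mathbf x)\;\propto\;\prod_{s\in V}\psi_s(x_s)\prod_{(s,t)\in E}\psi_{st}(x_s,x_t) \tag{1}
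$$

with strictly positive factors. For any function on an edge, $\psi_{st}(j,k)$ and $\psi_{ts}(k,j)$ denote the same entry. The symbol $\propto$ means equality up to a positive constant. The *max-marginal* of a function at a node or edge is its maximum over all the other variables.

### 2.2 Messages and tree consistency

A message vector $M$ has a nonnegative entry $M_{ts}(j)$ for each directed edge $t\to s$ and each state $j$, for a total of $D=2|E|m$ entries. The unnormalized max-product update is

$$
(L^\psi M)_{ts}(j)\;=\;\max_{k\in\mathcal X}\;\psi_{st}(j,k)\,\psi_t(k)\prod_{u\in\Gamma(t)\setminus s}M_{ut}(k). \tag{2}
$$

A *max-product fixed point* is a positive $M$ with $M_{ts}\propto(L^\psi M)_{ts}$ on every directed edge. Any positive $M$ defines *pseudo-max-marginals*

$$
T_s(j)=\psi_s(j)\prod_{u\in\Gamma(s)}M_{us}(j),
\qquad
T_{st}(j,k)=\psi_{st}(j,k)\,\frac{T_s(j)}{M_{ts}(j)}\,\frac{T_t(k)}{M_{st}(k)}. \tag{3}
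$$

Directly from these definitions,

$$
\max_k T_{st}(j,k)\;=\;T_s(j)\,\frac{(L^\psi M)_{ts}(j)}{M_{ts}(j)}. \tag{4}
$$

For a positive family $\mathbf T=\{T_s,T_{st}\}$ and a subgraph $H$ of $G$, set

$$
p_H(\mathbf x)\;=\;\prod_{s\in V(H)}T_s(x_s)\prod_{(s,t)\in E(H)}\frac{T_{st}(x_s,x_t)}{T_s(x_s)\,T_t(x_t)}. \tag{5}
$$

The family *reparameterizes* $p$ if $p_G\propto p$. It is *tree-consistent* if, for every cycle-free subgraph $H$, its members on the nodes and edges of $H$ are proportional to the corresponding max-marginals of $p_H$.

## 3 Existence of max-product fixed points

We prove the theorem in both its reparameterization form and its message-passing form.

**Theorem 1 (Existence; Wainwright et al., 2002, Theorem 2).** *Let $p$ be a positive distribution of the form (1) on an arbitrary graph.*

*(a) Some positive tree-consistent family $\mathbf T$ reparameterizes $p$.*

*(b) Up to constants, this family consists of the pseudo-max-marginals of a max-product fixed point for the given factors $\psi$.*

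### 3.1 Construction of a fixed point

The first lemma selects the factorization, and the second runs max-product on it.

**Lemma 1 (Arc-consistent factorization).** *The distribution $p$ has a factorization of the form (1) into factors $\phi_s,\phi_{st}$ with values in $(0,1]$ such that:*

*(i) each set $A_s=\{j\mid\phi_s(j)=1\}$ is nonempty;*

*(ii) for each $j\in A_s$ and $t\in\Gamma(s)$, some $k\in A_t$ has $\phi_{st}(j,k)=1$.*

*Proof.* Consider the pairs $(\phi,c)$ for which all entries of $\phi$ lie in $[0,1]$ and

$$
\prod_{s\in V}\phi_s(x_s)\prod_{(s,t)\in E}\phi_{st}(x_s,x_t)=c\,p(\mathbf x)\qquad\text{for all }\mathbf x. \tag{6}
$$

They form a compact set, and scaling down $\psi$ gives a pair with $c>0$. Choose a pair with $c$ as large as possible and, subject to that, with the fewest entries equal to one. All its entries are positive, because $c\,p>0$. Every factor has an entry equal to one, since otherwise we could scale up that factor and $c$. This gives (i).

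Let $f$ and $g$ be two factors involving $x_s$. If $f$ has an entry equal to one with $x_s=j$, then so does $g$. Otherwise, take $\lambda$ slightly larger than one, multiply the entries of $g$ with $x_s=j$ by $\lambda$, and divide the entries of $f$ with $x_s=j$ by $\lambda$. This preserves (6), keeps all entries in $[0,1]$, and leaves fewer of them equal to one, a contradiction.

For $j\in A_s$, taking $(f,g)=(\phi_s,\phi_{st})$ gives a state $k$ with $\phi_{st}(j,k)=1$. Taking $(f,g)=(\phi_{st},\phi_t)$ at $x_t=k$ then gives $k\in A_t$. □

**Lemma 2 (Monotone convergence).** *Let $\phi$ be as in Lemma 1, and let $M^0_{ts}$ be the indicator function of $A_s$. The iterates $M^{n+1}=L^\phi M^n$ increase to a positive vector $M$ with $L^\phi M=M$.*

*Proof.* By (2), the map $L^\phi$ is continuous, preserves the entrywise order, and sends $[0,1]^D$ into itself. Restricting the maximum in (2) to $k\in A_t$ gives

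$$
M^1_{ts}(j)\;\ge\;\max_{k\in A_t}\phi_{st}(j,k).
$$

The right side is positive by (i), and it equals one for $j\in A_s$ by (ii). Thus $M^1$ is positive and $M^0\le M^1$. Applying $L^\phi$ repeatedly gives $M^0\le M^1\le M^2\le\dots\le 1$. The limit is positive, and it is fixed by continuity. □

### 3.2 Proof of Theorem 1

It remains to express this fixed point in the terms of the theorem. Part (a) uses the usual cancellation and leaf-removal arguments, which also appear in Wainwright et al. (2002).

(a) Define $\mathbf T$ by (3), using $\phi$ in place of $\psi$ and the messages of Lemma 2. The messages cancel in $p_G$, so $p_G\propto p$. By (4), on every directed edge,

$$
\max_k T_{st}(j,k)=T_s(j). \tag{7}
$$

Let $H$ be cycle-free, and let $t$ be a leaf of $H$ with neighbor $s$. The variable $x_t$ enters $p_H$ only through the ratio $T_{st}/T_s$, whose maximum over $x_t$ is one. Hence $\max_{x_t}p_H=p_{H-t}$. Given a node or edge of $H$, we can delete leaves until only that node or edge remains, along with some isolated nodes. Maximizing over the isolated nodes contributes a constant, so the max-marginal is proportional to the corresponding member of $\mathbf T$.

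(b) Compare $p_G$ with (1), holding fixed all variables except those on one edge $(s,t)$. Every factor not indexed by this edge depends on at most one of $x_s$ and $x_t$. Therefore

$$
\frac{T_{st}(j,k)}{T_s(j)\,T_t(k)}=\frac{\psi_{st}(j,k)}{\widetilde M_{ts}(j)\,\widetilde M_{st}(k)}
$$

for some positive functions $\widetilde M_{ts}$ and $\widetilde M_{st}$. Substituting these identities into $p_G\propto p$ and varying $x_s$ alone gives $T_s\propto\psi_s\prod_{u\in\Gamma(s)}\widetilde M_{us}$. So, up to constants, $\mathbf T$ arises from $\psi$ and $\widetilde M$ through (3). Equations (4) and (7) now give $\widetilde M_{ts}\propto(L^\psi\widetilde M)_{ts}$. □

**Example 1 (Effect of the factorization).** Take binary variables on a triangle, with

$$
\psi_s=(1,\ \tfrac14),\qquad \psi_{st}=\begin{pmatrix}1/4&1\\1&1/4\end{pmatrix}.
$$

If all messages start at $(1,1)$, then $L^\psi$ sends them to $(\tfrac14,1)$ and next to $(\tfrac14,\tfrac14)$. They decay to zero without normalization and oscillate with it. Now move $\sqrt{\psi_s}$ into each of the two edges at $s$, and double each edge factor. The result is

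$$
\phi_s=(1,\ 1),\qquad \phi_{st}=\begin{pmatrix}1/2&1\\1&1/8\end{pmatrix},
$$

which satisfies (i) and (ii) with $A_s=\{0,1\}$. Here $M^0$ is already fixed. The corresponding fixed point for $\psi$ is $\widetilde M_{ts}\propto(1,2)$. □

### 3.3 Consequences of the construction

Because the proof exhibits a particular fixed point, it gives more than existence. Nothing in this subsection is needed for Theorem 1.

**Proposition 1 (Properties of the constructed fixed point).**

*(a) The iteration of Lemma 2 reaches its limit within $D=2|E|m$ rounds.*

*(b) If the entries of $\log\psi$ are given as rational numbers, then $\log\mathbf T$ can be computed exactly in polynomial time.*

*(c) If each $T_s$ has a unique maximizer $x_s^*$, then $\mathbf x^*$ is a MAP configuration.*

*Proof.* See Appendix A. □

Parts (b) and (c) are compatible with the NP-hardness of MAP estimation, because the functions $T_s$ may have ties, as they do in Example 1.

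## 4 Optimality of the max-product assignment

We now turn to an arbitrary fixed point. Wainwright et al. (2002) prove the next theorem by using tree consistency for trees and an orientation of the edges for components with a cycle. The standard device of integrating over level sets handles both cases together.

**Theorem 2 (Tree-plus-cycle optimality; Wainwright et al., 2002, Theorem 3).** *Let $\mathbf T$ be the pseudo-max-marginals of a max-product fixed point, and suppose that each $T_s$ has a unique maximizer $x^*_s$. Then $\mathbf x^*$ maximizes $p_H$ for every subgraph $H$ with at most one cycle per connected component.*

*Proof.* Scale every $T_s$ and $T_{st}$ to have maximum one, which changes $p_H$ only by a constant. By (4), equation (7) then holds, and so $T_{st}(j,k)\le\min\{T_s(j),T_t(k)\}$. In particular, $T_{st}$ can attain its maximum only at $(x_s^*,x_t^*)$. Thus $p_H(\mathbf x^*)=1$.

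For any $\mathbf x$, put $a_s=-\log T_s(x_s)\ge0$, and let $H_\tau$ be the subgraph of $H$ induced by the nodes with $a_s>\tau$. Then

$$
\log p_H(\mathbf x)\;\le\sum_{(s,t)\in E(H)}\min\{a_s,a_t\}-\sum_{s\in V(H)}a_s
\;=\;\int_0^\infty\big(|E(H_\tau)|-|V(H_\tau)|\big)\,d\tau. \tag{8}
$$

Each component of $H_\tau$ has at most one cycle, and hence no more edges than nodes. Therefore $p_H(\mathbf x)\le1$. □

Inequality (8) holds for every subgraph, including $H=G$. Suppose that $\mathbf x$ differs from $\mathbf x^*$ only on a set of nodes whose induced subgraph has at most one cycle per component. Every $G_\tau$ lies inside that subgraph, so $p(\mathbf x)\le p(\mathbf x^*)$. This recovers the local optimality theorem of Weiss and Freeman (2001) for discrete pairwise models.

## 5 Discussion

The existence of max-product fixed points follows from an extremal choice of factorization and an increasing sequence of messages. The bound $\phi\le1$ keeps the messages from growing without limit, and arc consistency keeps them from decaying. The cycles of the graph play no role in either step.

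Wainwright et al. (2002) also asked for algorithms that are guaranteed to find a fixed point, and Proposition 1 supplies one. It says nothing about convergence from other initial messages, which can fail as in Example 1. Nor does it settle the convergence of Werner's double-loop algorithm.

## A Proof of Proposition 1

(a) The argument is the one behind Dijkstra's algorithm and its generalization by Knuth (1977). Say that entry $i$ *moves* in round $n\ge1$ if $M^n_i>M^{n-1}_i$. If some entry moves in round $n$, let $v_n$ be the largest value $M_i^n$ among the entries that do.

Suppose that $i$ moves in round $n+1$. The product that attains the maximum in (2) must then contain an entry that moved in round $n$. All its other terms are at most one, so $M_i^{n+1}\le v_n$. Hence $v_1\ge v_2\ge\cdots$, and an entry that moves to the value $v_n$ in round $n$ never moves again. Every round with a move therefore contains the last move of some entry, and there are at most $D$ such rounds. Once a round has no move, the iteration is stationary.

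(b) We use the theorem that a feasible, bounded linear program with rational data can be solved exactly in time polynomial in its bit size (Khachiyan, 1979). Computing optimal factorizations in this way is standard (Werner, 2007; Cooper et al., 2010).

Put $\theta=\log\phi$. Maximizing $c$ in Lemma 1 amounts to maximizing $\gamma$ subject to $\theta\le0$ and

$$
h(\mathbf x):=\sum_{C\in V\cup E}\big[\theta_C(\mathbf x_C)-\log\psi_C(\mathbf x_C)\big]-\gamma=0\qquad\text{for all }\mathbf x.
$$

The function $h$ is a linear combination of the constant function, the indicators $[x_s=j]$ with $j\ne0$, and products of two such indicators at distinct nodes. The coefficients are determined successively by the values of $h$ at configurations with zero, one and two nonzero coordinates. It suffices to impose $h=0$ at these $O(|V|^2m^2)$ configurations, so the linear program has polynomial size.

Its optimal set is nonempty by the proof of Lemma 1. That set is also bounded: since $\theta\le0$, each entry of $\theta$ is at least $\gamma+\min_{\mathbf x}\sum_C\log\psi_C(\mathbf x_C)$. Minimize each entry of $\theta$ in turn over the optimal set, and average the solutions. An entry of the average vanishes only if it vanishes at every optimum. The average therefore gives a factorization with the fewest entries equal to one, as Lemma 1 requires.

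Finally, run $D$ rounds of Lemma 2 in the log domain. For $n\ge1$, each entry of $\log M^n$ is an integer combination of entries of $\theta$, and lies between the least entry of $\theta$ and zero. All these numbers thus have polynomial bit size, and (3) gives $\log\mathbf T$.

(c) We have $T_s\le\phi_s$ because $M\le1$, and $T_s=1$ on $A_s$ because $M\ge M^0$. So $A_s$ is the set of maximizers of $T_s$. If $A_s=\{x_s^*\}$ for all $s$, then by (ii) every factor of $\phi$ equals one at $\mathbf x^*$. Equation (6) gives $c\,p(\mathbf x^*)=1\ge c\,p(\mathbf x)$ for all $\mathbf x$. □

## References

M. C. Cooper, S. de Givry, M. Sanchez, T. Schiex, M. Zytnicki, and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 174:449–478, 2010.

L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6:1–5, 1977.

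J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

S. Sanghavi, D. Shah, and A. S. Willsky. Message passing for maximum weight independent set. *IEEE Trans. Info. Theory*, 55, 2009. arXiv:0807.5091.

M. I. Schlesinger. Syntactic analysis of two-dimensional visual signals in noisy conditions. *Cybernetics*, 12(4):612–628, 1976.

V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. MIT LIDS technical report P-2554, 2002.

Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12:1–41, 2000.

Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief propagation algorithm in arbitrary graphs. *IEEE Trans. Info. Theory*, 47:736–744, 2001.

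T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Trans. Pattern Anal. Mach. Intell.*, 29:1165–1179, 2007.

T. Werner. Zero-temperature limit of a convergent algorithm to minimize the Bethe free energy. Research report CTU-CMP-2011-14, 2011. arXiv:1112.5298.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Info. Theory*, 51:2282–2312, 2005.
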